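# The Decidability of Two-Dimensional Temporal Logics over the Real Line via Limit Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-dimensional temporal logics describe graphs and relational structures that change over time. Their decidable fragments are well understood over discrete and rational time, but over the real line the known results for monodic first-order temporal logic require a finite domain. In 2000, Hodkinson, Wolter, and Zakharyaschev asked whether decidability extends to real time with arbitrary domains, and with countable domains. We answer both questions positively. We give every object a copy of one finite-state unit. We run this unit on the bisection tree of the time line, where any number of copies can be merged into boundedly many per interval. This yields doubly exponential algorithms for the standard monodic fragments, which is optimal for the guarded one. The method also decides the product of real-time temporal logic with the modal logic K and, more generally, the monadic second-order sentences about the real order whose set quantifiers are all existential and positive.

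## 1 Introduction

Logics with one dimension for time and another for objects are used to specify temporal databases, ontologies, and evolving graphs [6]. First-order temporal logic is highly undecidable, but its *monodic* fragments, in which temporal operators apply only to formulas with at most one free variable, behave much better. Hodkinson, Wolter, and Zakharyaschev [13] showed that such a fragment is decidable whenever a suitable problem about its first-order part is. Their theorem covers $\mathbb N$, $\mathbb Z$, $\mathbb Q$, and all first-order definable classes of linear orders. For $\mathbb R$ they proved decidability with finite domains, and they left arbitrary and countable domains open. To the best of our knowledge both cases have stayed open, even for the one-variable fragment.

The usual proof translates satisfiability into the monadic second-order (MSO) theory of the flow of time, and for $\mathbb R$ this theory is undecidable [18, 10]. Nor can one pass to a countable domain. The monodic sentence

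$$\text{at all times, }\ \exists z\,\big(P(z)\wedge\neg(\top\,\mathsf U\,P(z))\big) \tag{1}$$

makes every instant the last $P$-instant of some object, so it needs continuum many objects. In particular, the two open cases are different problems.

**Our contribution.** Our approach resembles the work of Sälzer, Wałęga, and Lange [17], who execute formulas of a product logic on temporal graph neural networks (TGNNs). In their construction every node carries a copy of one finite-state unit, which stores the current value and an accumulated value of each subformula. The copies interact only within a snapshot, so the static logic can be exchanged without changing the temporal unit.

Their unit hands its state from one snapshot to the next, which has no meaning on $\mathbb R$. Our unit hands its state from an interval to its two halves. In this form, even an uncountable population of units can be merged into boundedly many per interval. We obtain the following results.

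- Truth in $(\mathbb R,<)$ is decidable for MSO sentences in negation normal form without universal set quantifiers. Sets are arbitrary, and set quantifiers may alternate freely with first-order ones (Theorem 1).
- The product of temporal logic over $\mathbb R$ with the modal logic $\mathsf K$ is decidable (Theorem 2).
- The temporal part of a monodic sentence compiles into a unit of exponential size (Theorem 3).
- Monodic satisfiability over $\mathbb R$ reduces in doubly exponential time to its first-order part, both for arbitrary and for countable domains (Theorem 4). This answers both questions of [13].
- The one-variable, monadic, and two-variable monodic fragments over $\mathbb R$ are in 2ExpTime, and the guarded one is 2ExpTime-complete (Corollary 5).

In particular, satisfiability and equivalence of modal-temporal specifications of graphs remain decidable when the graph changes in continuous time.

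## 2 Related work

**Monodic and product logics.** The closest earlier results are those of [13] and of Hodkinson [11]. The latter proves 2ExpTime-completeness of the monodic guarded fragment over $\mathbb Q$ with arbitrary domains, and over $\mathbb R$ with finite domains. The one-variable fragment is ExpSpace-hard over every flow with an infinite ascending chain [12]. Products with $\mathsf K$ over other flows are treated in [6]. Separating a model into individual runs and snapshots is the quasimodel method of [13, 6], which predates its neural counterpart in [17]. Our Lemma 5 is a version of the quasimodel theorem.

**Logics of the real line.** Burgess and Gurevich [3] decided the universal monadic theory of $\mathbb R$, or dually the sentences with one leading block of existential set quantifiers. Theorem 1 allows these quantifiers below universal first-order quantifiers, as two-dimensional logics require. In finite model theory this syntax is called closed monadic NP [1]. Rabin [15] and Manthe [14] obtained decidability by restricting set quantifiers to $F_\sigma$ sets and to Borel sets, respectively. We do not restrict the sets.

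**Automata techniques.** Coding reals as branches, and countable unions of closed sets as tree labellings, goes back to Rabin [15]. The well-ordering argument in Lemma 1 is the one used to make positional strategies uniform [5]. The states in Theorem 3 resemble Reynolds's mosaics [16], and its limit conditions resemble those of automata on linear orders [2, 4]. Our addition is to let the acceptance condition of a branch read an arbitrary label at its limit point, and to show that merging survives this.

## 3 Notation

We call words $v\in\{0,1\}^*$ *cells*. The empty cell $\varepsilon$ stands for the interval $I_\varepsilon=(0,1)$. We write $m_v$ for the midpoint of $I_v$, and $I_{v0},I_{v1}$ for its open left and right halves.

A *branch* is a sequence $\pi=\pi_0\pi_1\dots$ in $C=\{0,1\}^\omega$. It *passes through* its prefixes $\pi|n$ and *converges* to $\sum_n\pi_n2^{-n-1}$. Its $n$th *side cell* is $(\pi|n)(1-\pi_n)$. Every other branch passes through exactly one side cell of $\pi$.

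Let $\mathbb T$ be the set of branches, other than $0^\omega$, that contain infinitely many zeros. Ordered lexicographically, $\mathbb T$ is isomorphic to $(0,1)$ and hence to $\mathbb R$. We identify these three orders. Thus $m_v$ is the branch $v10^\omega$, while $v01^\omega\notin\mathbb T$ approaches $m_v$ from the left.

For a labelling $\lambda$ of the cells by a finite alphabet, let $\lambda[\pi]=(\lambda(\pi|n),\pi_n)_{n\ge0}$. An $\omega$-language is *prefix-independent* if adding or removing a finite prefix does not affect membership. Countable sets may be finite. We work in ZFC.

## 4 Limit automata and plans

We first define the unit carried by each object. Its input is an arbitrary function on branches.

**Definition 1.** A *limit automaton* over a finite alphabet $A$ is a tuple $\mathcal A=(Q,Q_0,\Delta,(W_a)_{a\in A})$. Here $Q$ is a finite set of states, $Q_0\subseteq Q$, and $\Delta$ is a finite set of transitions. Each $d\in\Delta$ has a *head* $\mathrm{hd}(d)\in Q$ and *children* $\mathrm{ch}_0(d),\mathrm{ch}_1(d)\in Q$. Each $W_a\subseteq(\Delta\times\{0,1\})^\omega$ is $\omega$-regular and prefix-independent.

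- A *thread along* $\pi$ is a sequence $(d_n,\pi_n)_{n\ge n_0}$ with $\mathrm{hd}(d_{n+1})=\mathrm{ch}_{\pi_n}(d_n)$. It *admits* $a$ if it lies in $W_a$.
- A *derivation at* $v$ is a map $\rho$ from the cells with prefix $v$ to $\Delta$ such that $\mathrm{hd}(\rho(wi))=\mathrm{ch}_i(\rho(w))$. It *admits* $f\colon C\to A$ if its thread along every branch $\pi$ through $v$ admits $f(\pi)$.
- $\mathcal A$ *accepts* $f$ if some derivation $\rho$ at $\varepsilon$ with $\mathrm{hd}(\rho(\varepsilon))\in Q_0$ admits $f$.

A plan describes many derivations using a bounded amount of information per cell.

**Definition 2.** Let $H=Q\sqcup\{1,\dots,k\}$ be a set of *slots*. A *plan with $k$ extra slots* gives, for each cell $v$, a set $H_v\subseteq H$. For each $h\in H_v$ it gives a transition $\delta_v(h)$ and successors $\mathrm{nx}_v(h,i)\in H_{vi}$ for $i=0,1$. We require

$$\mathrm{hd}(\delta_v(q))=q\ \text{ for } q\in Q\cap H_v,\qquad \mathrm{hd}\big(\delta_{vi}(\mathrm{nx}_v(h,i))\big)=\mathrm{ch}_i(\delta_v(h)).$$

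Following successors from $h\in H_v$ produces a derivation $\rho_{v,h}$ at $v$. The threads of these derivations are *plan threads*.

A thread $(d_n,\pi_n)_{n\ge0}$ is *supported* if $\mathrm{hd}(d_0)\in Q_0$ and, for every $n$, the state $q=\mathrm{ch}_{1-\pi_n}(d_n)$ belongs to $H_w$, where $w$ is the $n$th side cell of $\pi$. Its *completion* is the derivation that follows the thread on $\pi$ and follows $\rho_{w,q}$ from each side cell $w$.

We encode a plan by labelling $v$ with $(H_v,H_{v0},H_{v1},\delta_v,\mathrm{nx}_v)$. Being a plan is then a condition on consecutive labels along branches.

**Lemma 1 (Merging).** Let $(\rho_j)_{j\in J}$ be any family of derivations, possibly at different cells. Let $\sigma_1,\dots,\sigma_k$ be *selectors*, that is, maps sending each cell $v$ to an index $j$ with $\rho_j(v)$ defined. There is a plan with $k$ extra slots such that:

- (a) $Q\cap H_v$ is the set of heads of the transitions $\rho_j(v)$;
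- (b) every plan thread along $\pi$ eventually coincides with the thread of some $\rho_j$ along $\pi$;
- (c) if a selector is eventually equal to $j$ along $\pi$, then the thread of $\rho_j$ along $\pi$ ends in a plan thread.

*Proof.* Well-order $J$. Let $H_v$ consist of the states in (a) and all extra slots. For a state $q\in H_v$, let $\iota(v,q)$ be the least $j$ with $\mathrm{hd}(\rho_j(v))=q$. For an extra slot $l$, let $\iota(v,l)=\sigma_l(v)$. Put $\delta_v(h)=\rho_{\iota(v,h)}(v)$.

If $h$ is an extra slot and $\sigma_h(vi)=\sigma_h(v)$, put $\mathrm{nx}_v(h,i)=h$. The index $\iota$ is then unchanged. Otherwise put $\mathrm{nx}_v(h,i)=\mathrm{ch}_i(\delta_v(h))$. This state is the head of $\rho_{\iota(v,h)}(vi)$, so it belongs to $H_{vi}$ and its index is at most $\iota(v,h)$. In both cases the heads match, so we have a plan.

The index never increases along a plan thread. It is therefore eventually constant, which gives (b). For (c), start in the selector's slot at a cell after which the selector is constant. ∎

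## 5 Two-dimensional logics over real time

We use the strict temporal operators. The formula $\alpha\,\mathsf U\,\beta$ holds at $x$ if $\beta$ holds at some $y>x$ and $\alpha$ holds throughout $(x,y)$. The operator $\mathsf S$ is its mirror image. Appendix A gives the remaining details.

**Monodic logic.** As in [13], first-order temporal formulas use predicates, constants, Boolean connectives, quantifiers, $\mathsf U$, and $\mathsf S$, but no equality or function symbols. The domain and the constants are fixed, while predicates vary with time. A formula is *monodic* if each subformula with main connective $\mathsf U$ or $\mathsf S$ has at most one free variable.

**Product logic $\mathsf{PTL}_{\mathbb R}\times\mathsf K$.** Formulas are built from colours using Boolean connectives, $\mathsf U$, $\mathsf S$, and $\Diamond$ ("at some neighbour"). In the product semantics of [6], the edges are fixed and the colours vary. In the temporal graphs of [17] the edges vary as well. We treat the former in Theorem 2 and the latter in Corollary 5.

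**Positive monadic logic $\mathsf{MSO}^+$.** Its formulas are

$$\psi::=x<y\mid x=y\mid x\in X\mid x\notin X\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists x\,\psi\mid\forall x\,\psi\mid\exists X\,\psi .$$

Over a linear order, every first-order formula with set parameters can be written in this form.

## 6 Decidability of positive monadic logic and of products with K

Our first result needs no extra slots.

**Theorem 1.** It is decidable whether a sentence of $\mathsf{MSO}^+$ is true in $(\mathbb R,<)$.

*Proof sketch.* We translate formulas into limit automata. Conjunction and disjunction use products. An existential set quantifier is handled by a separate choice on every branch.

For $\forall x$, each value of $x$ has its own accepting derivation. Off the branch $x$, all these derivations read the same input, so Lemma 1 merges their side parts into one plan. The new automaton guesses this plan. It checks on every branch that the plan threads are correct, and that some supported thread succeeds when $x$ is placed there. The full proof is in Appendix B.1. ∎

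With fixed edges, a node has a family of neighbours, each of which has its own family, and so on. This nesting fits the syntax of $\mathsf{MSO}^+$.

**Theorem 2.** Satisfiability in $\mathsf{PTL}_{\mathbb R}\times\mathsf K$ is decidable.

*Proof sketch.* Describe a node by the sets of times at which the subformulas hold. For every time at which $\Diamond\psi$ holds, demand a compatible description of a neighbour satisfying $\psi$ at that time. Recursion on modal depth gives a sentence of $\mathsf{MSO}^+$. See Appendix B.2. ∎

## 7 Decidability and complexity of monodic fragments

Elementary bounds and countable domains both require an explicit unit. Fix a monodic sentence $\varphi$ and a fresh variable $z$. An *instance* is a formal expression $\psi(\xi)$, where $\psi$ is a subformula of $\varphi$ with at most one free variable and $\xi$ is $z$ or a constant of $\varphi$. We write $(\psi_1\mathsf U\psi_2)(\xi)$ as $\psi_1(\xi)\,\mathsf U\,\psi_2(\xi)$, and likewise for $\mathsf S$. Let $\Phi$ contain every instance $\alpha$ and a formal complement ${\sim}\alpha$. Then $|\Phi|=O(|\varphi|^2)$.

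**Definition 3.** A *type* is a subset of $\Phi$ containing exactly one of $\alpha,{\sim}\alpha$ for each instance $\alpha$. Let $T$ be the set of types.

A *run* is a map $r\colon\mathbb T\to T$ such that an instance $\alpha\,\mathsf U\,\beta$ is in $r(x)$ exactly when there is $y>x$ with $\beta\in r(y)$ and $\alpha\in r(x')$ for all $x'\in(x,y)$, and symmetrically for $\mathsf S$.

A set $S\subseteq T$ is *realisable* if it is the set of types of the elements of some first-order structure, where temporal subformulas are read as fresh predicates (Appendix A.2).

Realisability is the first-order problem assumed decidable in [13]. We extend runs to $C$ by the value $\emptyset$ outside $\mathbb T$.

**Theorem 3.** There is a limit automaton $\mathcal A_\varphi$ over $T\cup\{\emptyset\}$, with $2^{O(|\Phi|)}$ states and transitions, that accepts exactly the runs.

*Proof sketch.* The state at $v$ has three blocks: the types at the two ends of $I_v$, and the formulas true throughout $I_v$. The last block resembles the accumulated past of [17]. A formula missing from it gets a pointer towards a time at which it fails. A thread then determines which formulas hold just before and just after its limit point. By Dedekind completeness, this suffices to check $\mathsf U$ and $\mathsf S$. See Appendix B.3. ∎

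We can now answer the two questions of [13].

**Theorem 4.** Given a monodic sentence $\varphi$ and the list of its realisable sets, each of the following is decidable in time $2^{2^{O(|\varphi|^2)}}$:

1. whether $\varphi$ has a model over $\mathbb R$;
2. whether $\varphi$ has a model over $\mathbb R$ with a countable domain.

Hence both problems are decidable for every monodic fragment with decidable realisability.

*Proof sketch.* A model amounts to a family of runs whose types form a realisable set at each time. We merge their derivations into a plan. On each branch we ask for a realisable set $S$ such that every plan thread admits some member of $S$, and every member of $S$ is admitted by a supported thread.

For countable domains, that supported thread must also end in a plan thread. This is sufficient because a plan has only countably many starting points. It is necessary because, for a countable family, two selectors per type find a suitable run in the limit along every branch. A parity game decides whether the plan exists. See Appendix B.4. ∎

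**Corollary 5.** Over $\mathbb R$, with arbitrary or with countable domains, satisfiability is:

1. in 2ExpTime for the one-variable, monadic monodic, and two-variable monodic fragments;
2. 2ExpTime-complete for the guarded monodic fragment;
3. in 2ExpTime for formulas with $\mathsf U,\mathsf S,\Diamond$ on undirected graphs whose edges and colours vary with time.

*Proof.* There are doubly exponentially many sets $S\subseteq T$, so it suffices to test each in doubly exponential time. For the fragments in (1), a realisable set is realised in a structure of size $2^{\mathrm{poly}(|\varphi|)}$ [8, 12], and exhaustive search works.

For (2), realisability is the satisfiability of a guarded sentence of exponential length with $O(|\varphi|)$ variables and constants. Grädel's procedure is singly exponential in the length, and doubly exponential only in the number of variables and constants [7]; see also [11]. Hardness already holds without temporal operators [7], where countable domains suffice.

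For (3), translate $\Diamond\psi$ at $z$ as $\exists z'\,((E(z,z')\vee E(z',z))\wedge\psi(z'))$, reusing two variables. Loops can be forbidden by requiring $\forall z\,\neg E(z,z)$ at all times. The result lies in the two-variable monodic fragment. ∎

## 8 Conclusion

We have shown that the monodic decidability theorem extends to the real line, with arbitrary and with countable domains, and that real-time products with $\mathsf K$ are decidable. All these results rest on viewing a model as a population of identical units and merging the population on the bisection tree. Plans are finite labellings of that tree even when the domain must be uncountable, so classical automata theory applies to them.

**Limitations.** For the one-variable fragment, a gap remains between the ExpSpace lower bound of [12] and our upper bound. The procedures of Theorems 1 and 2 are not elementary, and Theorem 2 does not address countable graphs. We do not treat equality. Intermediate bounds on the domain are sensitive to set theory: sentence (1) has a model with at most $\aleph_1$ objects exactly when the continuum hypothesis holds.

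## A Omitted definitions

### A.1 Models

A first-order temporal model has a nonempty domain $V$ and, for each time $x$, a first-order structure on $V$. Constants have the same value at all times. Atoms and quantifiers are evaluated in the current structure, and temporal operators keep the variable assignment fixed. It is a model of a sentence if the sentence holds at some time.

A product model is a directed graph $(V,E)$ with a set of times $[\![p]\!]_e$ for each colour $p$ and node $e$. Boolean and temporal operators act on these sets separately at each node, and $[\![\Diamond\psi]\!]_e=\bigcup_{(e,e')\in E}[\![\psi]\!]_{e'}$. A formula $\psi$ is satisfiable if some $[\![\psi]\!]_e$ is nonempty in some model.

### A.2 Realisability

For each subformula $\gamma$ of $\varphi$ with main connective $\mathsf U$ or $\mathsf S$, take a fresh predicate $R_\gamma$ whose arity is the number of free variables of $\gamma$. Let $\overline\psi$ result from $\psi$ by replacing its outermost temporal subformulas with these predicates.

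In a structure $\mathfrak B$ for the extended signature, the type $\mathrm{tp}(e)$ of an element $e$ contains $\psi(z)$ if $\overline\psi$ holds of $e$. It contains $\psi(c)$ if $\overline\psi$ holds of the value of $c$. It contains the complements of all other instances. A set $S$ is realisable if $S=\{\mathrm{tp}(e):e\in\mathfrak B\}$ for some $\mathfrak B$. Equivalently, the sentence

$$\bigwedge_{t\in S}\exists z\,\overline t(z)\ \wedge\ \forall z\bigvee_{t\in S}\overline t(z)$$

is satisfiable, where $\overline t(z)$ is the conjunction stating that $z$ has type $t$. Realisable sets are nonempty. By the Löwenheim–Skolem theorem they are realised in countable structures.

## B Omitted proofs

### B.1 Proof of Theorem 1

We use the following standard facts [9].

- The $\omega$-regular languages are effectively the MSO-definable ones.
- A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{\mathrm{poly}(k)}$ states and $\mathrm{poly}(k)$ priorities.
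- Latest appearance records turn a Muller condition on $c$ colours into a parity condition with $O(c)$ priorities, using memory $2^{O(c\log c)}$.
- Parity games with $n$ positions and $c$ priorities are solvable in time $n^{O(c)}$.

**Lemma 2.** Take $k$ Büchi automata over $B\times\{0,1\}$, each with at most $k$ states, and a Boolean combination $L$ of their languages given by its truth table. It is decidable in time $(2|B|)^{\mathrm{poly}(k)}$ whether some labelling $\lambda$ satisfies $\lambda[\pi]\in L$ for all $\pi$.

*Proof.* Determinise the automata and run them in parallel. Membership in $L$ depends only on which pairs (automaton, priority) occur infinitely often. Latest appearance records give a deterministic parity automaton for $L$ with $2^{\mathrm{poly}(k)}$ states and $\mathrm{poly}(k)$ priorities. Let one player choose letters of $B$ and the other choose directions. Winning strategies of the first player in the resulting parity game correspond to the required labellings. ∎

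Call $\mathcal L\subseteq A^C$ *recognisable* if there are a finite alphabet $B$ and $\omega$-regular languages $L_a\subseteq(B\times\{0,1\})^\omega$ such that

$$f\in\mathcal L\iff\exists\lambda\ \forall\pi\ \ \lambda[\pi]\in L_{f(\pi)}.$$

Such a set is accepted by a limit automaton. Take deterministic parity automata for the $L_a$, let $Q$ be the product of their state sets, and let $Q_0$ contain the initial tuple. Put $\Delta=Q\times B$. The transition $(q,b)$ has head $q$, and its $i$th child is the state reached from $q$ on $(b,i)$. Let $W_a$ be the parity condition of the $a$th automaton, applied to the heads. It is prefix-independent, and derivations from the initial state correspond to labellings.

For $f\colon C\to A$, let $f^\pi\colon C\to A\times\{0,1\}$ add a bit that is $1$ exactly at $\pi$. Let $f^\circ$ add the bit $0$ everywhere.

**Lemma 3.** If $\mathcal L\subseteq(A\times\{0,1\})^C$ is recognisable, then so is $\mathcal L'=\{f: f^\pi\in\mathcal L\text{ for all }\pi\in\mathbb T\}$, effectively.

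*Proof.* Take a limit automaton accepting $\mathcal L$. We claim that $f\in\mathcal L'$ exactly when some plan without extra slots satisfies the following on every branch $\pi$:

- (i) every plan thread along $\pi$ admits $(f(\pi),0)$;
- (ii) if $\pi\in\mathbb T$, some supported thread along $\pi$ admits $(f(\pi),1)$.

For a fixed letter $f(\pi)$, these conditions and the conditions for being a plan are MSO properties of the labels and directions along $\pi$. So the claim proves the lemma.

Suppose $f\in\mathcal L'$. Apply Lemma 1 to all derivations, at all cells, that admit $f^\circ$. Property (b) and prefix-independence give (i). For $\pi\in\mathbb T$, take a derivation accepting $f^\pi$. Its restriction to each side cell of $\pi$ admits $f^\circ$. By (a), its thread along $\pi$ is supported, which gives (ii).

Conversely, take such a plan and $\pi\in\mathbb T$, and consider the completion of the thread in (ii). Along any $\pi'\ne\pi$, its thread ends in a plan thread, so it admits $(f(\pi'),0)$ by (i). Hence $f^\pi$ is accepted. ∎

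*Proof of Theorem 1.* Code an assignment to $n$ variables by the characteristic function $f\colon C\to\{0,1\}^n$ of the corresponding subsets of $\mathbb T$, using singletons for first-order variables. We show by induction that the codes satisfying a formula form an effectively recognisable set.

*Codes.* For each first-order variable $x$, let $\lambda$ contain a bit $\lambda_x(v)$. Exactly one branch *follows* $\lambda_x$, meaning that $\pi_n=\lambda_x(\pi|n)$ for all $n$. Require that the $x$-component of $f(\pi)$ is $1$ exactly when $\pi$ follows $\lambda_x$. Require also that $f(\pi)$ is zero outside $\mathbb T$. This recognises the set of all codes.

*Atoms.* For $x=y$, $x\in X$, and $x\notin X$, additionally set $L_a=\emptyset$ for the offending letters $a$. For $x<y$, require that $\lambda_x$ and $\lambda_y$ differ somewhere on the branch following $\lambda_x$, and that $\lambda_x$ is $0$ at the first such cell.

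*Connectives.* For a conjunction, use a pair of labellings and both conditions. For a disjunction, also use a bit at the root, which all branches see, to choose one of the conditions.

*Quantifiers.* For $\exists X$ and $\exists x$, put $L'_a=L_{(a,0)}\cup L_{(a,1)}$. This is correct because, once $\lambda$ is fixed, the projected bit can be chosen separately on each branch. For $\forall x$, use Lemma 3.

For a sentence the alphabet has one letter, and Lemma 2 decides whether the resulting set is nonempty. ∎

### B.2 Proof of Theorem 2

Fix a formula $\varphi$. Let $\Gamma_k$ be its subformulas of $\Diamond$-depth at most $k$, and let $\bar X=(X_\psi)_{\psi\in\Gamma_k}$. Let $\mathrm{Coh}_k(\bar X)$ be the first-order formula stating that, whenever $\psi\in\Gamma_k$ has a Boolean or temporal main connective, $X_\psi$ is obtained by that connective from the sets of its arguments. Put $\chi_0=\mathrm{Coh}_0$, and let $\chi_{k+1}(\bar X)$ be

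$$\mathrm{Coh}_{k+1}(\bar X)\wedge\bigwedge_{\Diamond\psi\in\Gamma_{k+1}}\forall x\Big(x\notin X_{\Diamond\psi}\vee\exists\bar Y\big(\chi_k(\bar Y)\wedge x\in Y_\psi\wedge\!\!\bigwedge_{\Diamond\theta\in\Gamma_{k+1}}\!\!Y_\theta\subseteq X_{\Diamond\theta}\big)\Big).$$

These are formulas of $\mathsf{MSO}^+$. We claim that $\chi_k(\bar X)$ holds exactly when some node $e$ of some model has $[\![\psi]\!]_e=X_\psi$ for all $\psi\in\Gamma_k$. For $k=0$, a single node suffices.

For $k+1$, the truth sets of a node satisfy the formula: take $\bar Y$ from a neighbour witnessing $\Diamond\psi$ at $x$.

Conversely, suppose the formula holds. For each $\Diamond\psi\in\Gamma_{k+1}$ and each $x\in X_{\Diamond\psi}$, choose $\bar Y$ and, by induction, a model and a node realising it. Form the disjoint union of these models. Add a new node $e$, coloured according to $\bar X$, with edges to the chosen nodes. Truth at the old nodes is unchanged. For $\Diamond\theta\in\Gamma_{k+1}$, the set $[\![\Diamond\theta]\!]_e$ is the union of the chosen sets $Y_\theta$, which is $X_{\Diamond\theta}$. The remaining subformulas follow by induction using $\mathrm{Coh}_{k+1}$.

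If $k$ is the depth of $\varphi$, then $\varphi$ is satisfiable exactly when $\exists\bar X\,(\chi_k(\bar X)\wedge\exists x\,x\in X_\varphi)$ is true. Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

Given $r\colon(0,1)\to T$, put $r(0)=r(1)=\emptyset$. Let $r^-(x)$ be the set of members of $\Phi$ that belong to $r$ throughout some interval $(x',x)$ with $x'<x$. Define $r^+(x)$ symmetrically.

A set $t$ *sustains* an instance $\gamma$ of the form $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf S\,\beta$ if $\beta\in t$ or $\{\alpha,\gamma\}\subseteq t$. For $G,t\subseteq\Phi$, let $\mathrm{Left}(G,t)$ be the conjunction of the following conditions.

- (L1) For each $\gamma=\alpha\,\mathsf S\,\beta$: if $t\neq\emptyset$, then $\gamma\in t$ exactly when $\alpha,\gamma\in G$.
- (L2) For each $\gamma=\alpha\,\mathsf U\,\beta$: if $\alpha\in G$ and $t$ sustains $\gamma$, then $\gamma\in G$.
- (L3) For each $\gamma=\alpha\,\mathsf U\,\beta$: if $\gamma,{\sim}\beta\in G$, then $t$ sustains $\gamma$.

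Let $\mathrm{Right}(G,t)$ consist of conditions (R1)–(R3), obtained by exchanging $\mathsf U$ and $\mathsf S$.

**Lemma 4.** The map $r$ is a run exactly when $\mathrm{Left}(r^-(x),r(x))$ holds for all $x\in(0,1]$ and $\mathrm{Right}(r^+(x),r(x))$ holds for all $x\in[0,1)$.

*Proof.* By symmetry it suffices to consider $\gamma=\alpha\,\mathsf U\,\beta$, whose conditions are (R1), (L2), and (L3).

Suppose $r$ is a run.

- If $\gamma$ holds at $x$ with witness $y$, then $\alpha$ and $\gamma$ hold throughout $(x,y)$. If they hold throughout an interval starting at $x$, then a witness for any point of that interval also serves $x$. This is (R1).
- If $\alpha$ holds on $(x',x)$ and $r(x)$ sustains $\gamma$, then $x$ or its witness serves every point of $(x',x)$. This is (L2).
- If $\gamma$ and ${\sim}\beta$ hold on $(x',x)$, then a point of this interval has a witness $y$ with $x\le y<1$. So $r(x)$ sustains $\gamma$. This is (L3).

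Now assume the conditions, and let $\gamma\in r(x)$. Let $y\le1$ be largest such that $\alpha$ and $\gamma$ hold throughout $(x,y)$. By (R1), $y>x$. If $\beta$ occurs in $(x,y)$, we have a witness. Otherwise $r(y)$ sustains $\gamma$ by (L3), so $y<1$. If $\alpha,\gamma\in r(y)$, then (R1) contradicts the maximality of $y$. Hence $\beta\in r(y)$, and $y$ is a witness.

Finally, let $0<x<y$, let $\beta\in r(y)$, and let $\alpha$ hold throughout $(x,y)$. Let $x'\ge x$ be least such that $\gamma$ holds throughout $(x',y)$. By (L2), $x'<y$, and by (R1), $\gamma\in r(x')$. If $x'>x$, then $r(x')$ sustains $\gamma$ and $\alpha\in r^-(x')$, so (L2) contradicts minimality. Hence $\gamma\in r(x)$. ∎

*Proof of Theorem 3.* We define the automaton and then prove both inclusions.

**States and transitions.** States are triples $(s,O,t)$ with $s,t\in T\cup\{\emptyset\}$ and $O\subseteq\Phi$. We call $O$ the *cover*. A state is initial if $s=t=\emptyset$.

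A transition is a tuple $(s,O_0,u,O_1,t,p)$ with $u\in T$ and a pointer map $p\colon u\setminus(O_0\cap O_1)\to\{0,1\}$ satisfying $\alpha\notin O_{p(\alpha)}$. Its head is $(s,O_0\cap u\cap O_1,t)$, and its children are $(s,O_0,u)$ and $(u,O_1,t)$. Covers therefore never decrease along a thread.

**Acceptance.** The *profile* of a sequence of pairs (transition, direction $i$) records whether the directions are eventually $0$ or eventually $1$. It also records six subsets of $\Phi$. Each contains those $\alpha$ for which the condition below holds at all but finitely many positions.

| Set | Condition |
|---|---|
| $G^-$ | $i=0$ or $\alpha\in O_0\cap u$ |
| $G^+$ | $i=1$ or $\alpha\in u\cap O_1$ |
| $O^\infty$ | $\alpha\in O_0\cap u\cap O_1$ |
| $P$ | $p(\alpha)$ is defined and equals $i$ |
| $s^\infty$ | $\alpha\in s$ |
| $t^\infty$ | $\alpha\in t$ |

The sequence belongs to $W_a$ in the following cases.

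1. The directions are eventually $1$, $a=\emptyset$, $P=\emptyset$, and $\mathrm{Left}(G^-,t^\infty)$.
2. The directions are eventually $0$, $a=s^\infty$, $P=\emptyset$, and $\mathrm{Right}(G^+,s^\infty)$.
3. The directions are not eventually constant, $a\in T$, $O^\infty\subseteq a$, $P\cap a=\emptyset$, $\mathrm{Left}(G^-,a)$, and $\mathrm{Right}(G^+,a)$.

Each $W_a$ is $\omega$-regular and prefix-independent.

**Faithful derivations.** Call a derivation at $\varepsilon$ *faithful* to $r$ if, at every cell $v$, its head consists of the values of $r$ at the ends of $I_v$ and the cover $\bigcap_{x\in I_v}r(x)$. Its middle type at $v$ is then $u=r(m_v)$.

Consider the thread of a faithful derivation along a branch $\pi$ converging to $x$. If $\pi$ has infinitely many ones, then the sets $I_{v0}\cup\{m_v\}$, over the cells $v$ at which $\pi$ turns right, are consecutive intervals exhausting $(0,x)$. Hence $G^-=r^-(x)$. Symmetrically, $G^+=r^+(x)$ if $\pi$ has infinitely many zeros. In case 1 we have $t^\infty=r(x)$, and in case 2 we have $s^\infty=r(x)$. So, for a faithful derivation on input $r$, the Left and Right tests over all branches are exactly those of Lemma 4.

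**Every run is accepted.** Well-order $(0,1)$. Given a run $r$, take the faithful heads. For $\alpha$ in the domain of $p$ at $v$, let the *failure point* $y(v,\alpha)$ be the first point of $I_v$, in the well-order, whose type lacks $\alpha$. It differs from $m_v$ because $\alpha\in u$. Let $p(\alpha)$ point to the half containing it. We call the result the *canonical derivation* of $r$.

Suppose $\alpha\in P$ along $\pi$. From some cell on, the same point is the failure point for $\alpha$ in all the open intervals along $\pi$. That point is therefore the limit $x$ of $\pi$, the branch is not eventually constant, and $\alpha\notin r(x)$. So the tests on $P$ succeed. The test on $O^\infty$ holds by faithfulness, and the remaining tests hold by Lemma 4.

**Every accepted function is a run.** Let $\rho$ accept $r$. Case 2 on the branch $v10^\omega$ shows that the middle type at $v$ is $r(m_v)$. Thus all end types are correct. By the three cases, $r$ takes values in $T$ on $\mathbb T$ and is $\emptyset$ elsewhere.

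Suppose $\alpha$ is in the cover at $v$. Then it is in every middle type at or below $v$, and in $O^\infty$ on every branch through $v$. So it belongs to $r$ throughout $I_v$.

Suppose $\alpha$ is not in the cover at $v$, and follow the pointers for $\alpha$. Every cell reached has a cover lacking $\alpha$. If the process stops at $w$, then $\alpha\notin r(m_w)$. Otherwise it traces a branch with $\alpha\in P$. Only case 3 can apply to that branch, so its limit $x$ lies in $I_v$ and $\alpha\notin r(x)$.

Hence $\rho$ is faithful to $r$, and $r$ is a run by Lemma 4. ∎

### B.4 Proof of Theorem 4

For a set $\mathcal R$ of runs, write $\mathcal R(\pi)=\{r(\pi):r\in\mathcal R\}$. Define the families $\mathcal S_\pi$ as follows.

- For $\pi\in\mathbb T\setminus\{m_\varepsilon\}$, it consists of all realisable sets.
- For $\pi=m_\varepsilon$, it consists of the realisable sets whose types contain $\varphi(z)$.
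- For $\pi\notin\mathbb T$, its only member is $\{\emptyset\}$.

Call $\mathcal R$ a *quasimodel* if $\mathcal R(\pi)\in\mathcal S_\pi$ for every $\pi$.

**Lemma 5** (after [13]). The sentence $\varphi$ has a model over $\mathbb R$ exactly when it has a quasimodel. It has a model with a countable domain exactly when it has a countable quasimodel.

*Proof.* Given a model, apply an order automorphism so that $\varphi$ holds at $m_\varepsilon$. At each time, interpret $R_\gamma$ by the truth of $\gamma$. The types of each element form a run, and these runs form a quasimodel. It is countable if the domain is.

Conversely, let $\mathcal R$ be a quasimodel, and choose countable structures $\mathfrak B_x$ realising $\mathcal R(x)$. For a constant $c$, let $r_c(x)$ be the type of its value in $\mathfrak B_x$. Fix any $r\in\mathcal R$. Then $\psi(z)\in r_c(x)$ exactly when $\psi(c)\in r(x)$, and $r_c(x)$ agrees with $r(x)$ on instances with constants. So $r_c$ is a run. Add it to $\mathcal R$, which changes no set $\mathcal R(x)$.

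Let $V=\mathcal R\times\mathbb N$, and interpret the constants by distinct elements $(r_c,n_c)$. For each $x$ there is a surjection $\eta_x\colon V\to\mathfrak B_x$ that preserves constants and satisfies $\mathrm{tp}(\eta_x(r,n))=r(x)$. Indeed, each type in $\mathcal R(x)$ has countably many elements in $\mathfrak B_x$ and infinitely many available elements in $V$. Pull the predicates back along $\eta_x$.

By induction, a subformula $\psi$ holds at $x$ under an assignment $g$ exactly when $\overline\psi$ holds in $\mathfrak B_x$ under $\eta_x\circ g$. Atoms and Boolean connectives are immediate, and quantifiers use surjectivity. A temporal subformula depends on at most one element $(r,n)$, and the claim follows because $r$ is a run. So $\varphi$ holds at $m_\varepsilon$. The domain is countable if $\mathcal R$ is. ∎

A *certificate* is a plan for $\mathcal A_\varphi$ with $2|T|$ extra slots such that every branch $\pi$ has a set $S_\pi\in\mathcal S_\pi$ satisfying:

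- (C1) every plan thread along $\pi$ admits some member of $S_\pi$;
- (C2) if $\pi\in\mathbb T$, every $t\in S_\pi$ is admitted by a supported thread along $\pi$.

The certificate is *strong* if the threads in (C2) can be chosen to end in plan threads.

**Lemma 6.** A quasimodel exists exactly when a certificate exists. A countable quasimodel exists exactly when a strong certificate exists.

*Proof.* We prove the four implications in turn.

**From a certificate to a quasimodel.** Fix the sets $S_\pi$. Call a derivation at $\varepsilon$ *good* if it starts in an initial state and its thread along every $\pi$ admits some member of $S_\pi$. For a good $\rho$ and $t\in T$, let $r_{\rho,t}(\pi)$ be such a member, choosing $t$ whenever possible. By Theorem 3, $r_{\rho,t}$ is a run.

For $x\in\mathbb T$ and $t\in S_x$, let $\rho$ be the completion of a thread given by (C2). It is good by (C1), and $r_{\rho,t}(x)=t$. The set $\mathcal R$ of these runs satisfies $\mathcal R(\pi)=S_\pi$ for all $\pi$, so it is a quasimodel.

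**From a strong certificate to a countable quasimodel.** Now the thread for $x$ and $t$ agrees, from some cell $v$ on, with the thread of some $\rho_{v,h}$. In its completion, replace the whole part at and below $v$ by $\rho_{v,h}$. The resulting derivation $\rho$ has the same thread along $x$, and all its threads end in plan threads. So it is good and $r_{\rho,t}(x)=t$.

This derivation is determined by $v$, $h$, and the finitely many transitions on the proper prefixes of $v$. Hence only countably many runs are used.

**From a quasimodel to a certificate.** Apply Lemma 1 to the canonical derivations of the runs in $\mathcal R$, with any $2|T|$ selectors. Put $S_\pi=\mathcal R(\pi)$. Property (b) gives (C1). By (a), every thread of these canonical derivations is supported, which gives (C2).

**From a countable quasimodel to a strong certificate.** We use the same construction and choose the selectors. List the runs as $r_0,r_1,\dots$, with canonical derivations $\rho_0,\rho_1,\dots$. Let $D$ consist of the following points of $(0,1)$:

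- all midpoints $m_v$;
- all failure points used by the derivations $\rho_j$;
- for each $j$ and $\alpha\in\Phi$, the endpoints of the components of the interior of $\{x:\alpha\in r_j(x)\}$.

An open set has countably many components, so $D$ is countable.

Let $x\in\mathbb T\setminus D$, and consider the thread of $\rho_j$ along $x$. Then $P=\emptyset$, since $x$ is not a failure point. If $\alpha$ belongs to $r_j$ throughout an interval on one side of $x$, then $x$ lies in one of the components above or is an endpoint of one. The latter is excluded, so $\alpha\in O^\infty$. Hence $G^-=G^+=O^\infty$.

Say that $O$ *fits* $t$ if $O\subseteq t$, $\mathrm{Left}(O,t)$, and $\mathrm{Right}(O,t)$. We have shown that, for $x\in\mathbb T\setminus D$, the thread of $\rho_j$ along $x$ admits a type $t$ exactly when its eventual cover fits $t$.

For each $t\in T$ we define two selectors. Each returns $0$ when its rule gives no index.

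- *Points outside $D$.* Let $\sigma_t(v)$ be the least $j$ such that the cover of $\rho_j$ at $v$ fits $t$. Suppose $x\notin D$ and $t\in\mathcal R(x)$. Then there is a least $j$ whose eventual cover along $x$ fits $t$. The covers of the finitely many derivations $\rho_0,\dots,\rho_j$ stabilise along $x$. So $\sigma_t$ is eventually equal to $j$, and the thread of $\rho_j$ admits $t$.
- *Points in $D$.* List the points $x_0,x_1,\dots$ of $D$ with $t\in\mathcal R(x_n)$, without repetition, and choose $j_n$ with $r_{j_n}(x_n)=t$. Let $\sigma'_t(v)=j_n$ for the least $n$ such that the branch $x_n$ passes through $v$. The branch $x_n$ eventually separates from $x_0,\dots,x_{n-1}$. So $\sigma'_t$ is eventually equal to $j_n$ along $x_n$, and the thread of $\rho_{j_n}$ admits $t$.

Thus, for every $x\in\mathbb T$ and $t\in\mathcal R(x)$, some selector settles on a derivation whose thread along $x$ admits $t$. This thread is supported, and by (c) it ends in a plan thread. The certificate is strong. ∎

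*Proof of Theorem 4.* By Lemmas 5 and 6, it remains to decide whether a certificate, or a strong certificate, exists. Let $N=2^{O(|\Phi|)}$ bound the numbers of types, transitions, slots, and profiles. Plans are labellings over an alphabet $B$ of size $2^{\mathrm{poly}(N)}$. Each of the following properties of $\lambda[\pi]$ has a Büchi automaton with $\mathrm{poly}(N)$ states.

1. The branch belongs to $\mathbb T$. The same holds for being equal to $m_\varepsilon$.
2. Some label, or pair of consecutive labels, violates the definition of a plan. The automaton guesses the offending slot and remembers what the next label should say about it.
3. Some plan thread has a given profile. The same holds for supported threads, and for supported threads that end in plan threads.

For (3), the automaton guesses the thread and stores its current slot or state. It can check support because the label of $v$ contains $H_{v0}$ and $H_{v1}$. A profile specifies which of $6|\Phi|+2$ conditions hold from some position on. The automaton guesses such a position and checks those conditions afterwards. It cycles through the other conditions to check that each fails infinitely often.

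The letters that a thread admits depend only on its profile. Therefore the requirement that the labels form a plan and that a suitable $S_\pi$ exists is a Boolean combination of these $\mathrm{poly}(N)$ properties, in both the ordinary and the strong version. Its truth table can be computed in time $2^{\mathrm{poly}(N)}$ by trying all candidates for $S_\pi$. Lemma 2 now decides both problems in time $2^{\mathrm{poly}(N)}=2^{2^{O(|\varphi|^2)}}$. ∎
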